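# Augmented Lagrangian Duality and the Penalty Map with Local Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods based on augmented Lagrangians solve nonconvex problems, provided that every subproblem is minimized globally. We study what remains when the subproblems are given to an arbitrary descent routine. Consider $m$ bounded equality constraints, an objective bounded below, a fixed penalty and a fixed ball of multipliers. We give a method that reduces the duality gap seen by the routine to $\varepsilon$ in $O(m^2/\varepsilon)$ calls, and we show that this order is optimal for deterministic methods. For continuous data on a compact set, and routines with a lower semicontinuous guarantee of descent, the method recovers feasible points unless one of two obstructions is present. The first is a local Farkas certificate. The second is a group of infeasible stalling points, with equal Lagrangian values, whose residuals average to zero. If the first is absent, one spurious stalling point per subproblem is harmless for every penalty above the least exact one. For the sharp Lagrangian, we also extend the exact penalty map of Burachik, Iusem and Melo to local minimization, and prove that it remains convex and, when finite, Lipschitz.

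**Keywords:** Augmented Lagrangians, Exact penalty, Local solvers, Primal convergence, Oracle complexity, Nonconvex optimization.

**AMS Subject Classification:** 49M29; 90C26; 90C60.

## 1. Introduction

Augmented Lagrangians provide a nonconvex problem with a concave dual that has no duality gap under mild assumptions [21]. This dual can be maximized by the deflected subgradient method (DSG) and its variants [6, 8, 13]. Burachik, Iusem and Melo [7] asked when such a method also delivers a primal solution. They introduced the *penalty map* $E$, which assigns to each multiplier its least exact penalty, proved that it is convex and Lipschitz, and used it to characterize primal convergence.

This theory requires a global minimizer of the Lagrangian at every step, and finding one can be as hard as the original problem. An implementation normally uses a descent routine instead. The values it returns are then not dual values, and its residuals do not give supergradients.

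Earlier work treats this difficulty in two ways. Inexact dual methods [8, 9, 11, 16] measure the error of the routine against the global minimum. Their conclusions hold when this error vanishes, or up to its size, and a local routine does not control it. Methods that only ask for approximately stationary points [2–4] do not rely on the dual function. Their standard guarantee allows convergence to an infeasible stationary point of the constraint violation, and stronger conclusions rest on regularity conditions (see, e.g., [15, 18]). It has been observed that some related iterations escape from such points [12], but this gives no general convergence theorem.

Three questions therefore arise for a local solver.

(i) Is there still a duality gap that can be closed, and at what cost?

(ii) When does closing it produce feasible points?

(iii) Is there still a penalty map?

For (i), we define a duality gap relative to an arbitrary solver. With $m$ bounded constraints, a fixed penalty and bounded multipliers, we reduce it to $\varepsilon$ in $O(m^2\Delta/\varepsilon)$ calls, plus lower order terms, where $\Delta$ is the initial gap (Theorem 3.3). A solver may already need $\Delta/\varepsilon$ calls to stall on one fixed function, so the constraints cost a factor of order $m^2$. No deterministic method certifies this gap with a smaller order of calls (Theorem 3.5).

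For (ii), we assume continuous data on a compact set and a lower semicontinuous guarantee of descent. We show that primal convergence can fail only because of a *Farkas point* or a *cage* (Definition 4.1 and Theorem 4.3). An infeasible local minimizer need not produce either. In Example 6.2, DSG can be trapped in any of $2^n-1$ infeasible regions, while our method, with the same solver, converges from every starting point.

For (iii), we construct a local penalty map for the sharp Lagrangian. It is convex although no concave dual function lies behind it, and it governs primal convergence and finite termination (Theorems 5.2 and 5.3).

The method is built from known ideas. Storing primal points and combining them is generalized linear programming [20]. Mixtures of $m+1$ points are used, with an approximately global oracle, in [10]. Improvement oracles replace exact ones, for convex problems, in [5]. Our multiplier rule is a weighted form of the center of gravity method [17], with the exponential weights of [14].

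Section 2 fixes the setting. Sections 3, 4 and 5 answer questions (i), (ii) and (iii). Section 6 contains applications, and Section 7 states the limits of the results.

## 2. Preliminaries

Let $K$ be a nonempty set. Let $f:K\to\mathbb R$ be bounded below, and let $h:K\to\mathbb R^m$ satisfy $\|h\|\le D$ in the Euclidean norm. We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in K,\ h(x)=0, \tag{1}$$

with optimal value $M_P$. Let $\sigma:\mathbb R^m\to\mathbb R_+$ vanish exactly at $0$. For $y\in\mathbb R^m$ and $c\ge0$, put

$$L(x,y,c):=f(x)-\langle y,h(x)\rangle+c\,\sigma(h(x)),\qquad q(y,c):=\inf_{x\in K}L(x,y,c).$$

The choice $\sigma=\|\cdot\|$ gives the *sharp* Lagrangian. We always have $q\le M_P$, and $q(\cdot,c)$ is finite and $D$-Lipschitz. The penalty map is

$$E(y):=\inf\{c\ge 0: q(y,c)=M_P\}.$$

If $E(y^*)<\infty$, the definition gives

$$L(x,y^*,c)\ge M_P+(c-E(y^*))\,\sigma(h(x))\qquad\text{for all }x\in K,\ c\ge0. \tag{2}$$

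**Definition 2.1:** A *solver* is a map $T:K\times\mathbb R^m\times\mathbb R_+\to K$ whose *gain*

$$G(x,y,c):=L(x,y,c)-L(T(x,y,c),y,c)$$

is nonnegative. A *call* is one evaluation of $T$, together with the values of $f$ and $h$ at the returned point.

A call may be a single step or a complete run of a descent method. Section 3 needs nothing more. For the later sections, write

$$L_\pi:=\tau f-\langle y,h\rangle+c\,\sigma\circ h,\qquad \pi=(\tau,y,c)\in\mathbb R_+\times\mathbb R^m\times\mathbb R_+,$$

and consider the following assumptions.

**(A₁)** $K$ is a compact metric space, and $f,h,\sigma$ are continuous.

**(A₂)** There is a lower semicontinuous function $\chi(x,\pi)\ge0$, positively homogeneous of degree one in $\pi$, such that $G(x,y,c)\ge\chi(x,(1,y,c))$.

**Definition 2.2:** A point $x$ is a *rest point* of $L_\pi$ if $\chi(x,\pi)=0$.

**Example 2.3** Assume (A₁). Let $B(x,r)$ be the open ball in $K$, with $0<r\le\infty$. A solver has *radius $r$* if, for some $\theta\in(0,1]$, it satisfies (A₂) with

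$$\chi(x,\pi)=\theta\sup_{x'\in B(x,r)}\big(L_\pi(x)-L_\pi(x')\big).$$

This function is lower semicontinuous because the ball is open. A point $x$ is a rest point exactly when it minimizes $L_\pi$ on $B(x,r)$. Local search on a finite set is a special case.

**Example 2.4** Let $K$ be a compact Riemannian manifold without boundary, and let $f$, $h$ and $\sigma\circ h$ be $C^3$. For a suitable constant $C$, the second and third derivatives of $L_\pi$ along unit speed geodesics are bounded by $M:=C\|\pi\|$. Let $\lambda_-\ge0$ be the negative part of the least eigenvalue of the Hessian. By Taylor's formula, the better of one gradient step and one negative curvature step satisfies (A₂) with

$$\chi=\max\Big\{\frac{\|\operatorname{grad}L_\pi\|^2}{2M},\ \frac{2\lambda_-^3}{3M^2}\Big\},\qquad \chi(\cdot,0)=0.$$

The rest points are the second-order stationary points.

A *mixture* $\mu$ consists of finitely many points $x_i\in K$, called its *atoms*, and positive weights $t_i$ with sum one. We write $\mu(g):=\sum_i t_ig(x_i)$, and call $\mu$ *balanced* if $\mu(h)=0$.

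Fix $c\ge0$ and $R>0$, and let $Y:=\{y:\|y\|\le R\}$. The primal value of a mixture is

$$\Psi(\mu):=\max_{y\in Y}\mu(L(\cdot,y,c))=\mu(f+c\,\sigma\circ h)+R\|\mu(h)\|.$$

For a finite nonempty set $P\subset K$, put

$$q_P(y):=\min_{x\in P}L(x,y,c),\qquad V(P):=\max_Y q_P,\qquad V_*:=\max_Y q(\cdot,c).$$

Note that $V(P)\ge V_*\ge\inf_K f$.

**Proposition 2.5:** *There is a mixture $\mu$ with at most $m+1$ atoms, all in $P$, such that $\Psi(\mu)=V(P)$.*

**Proof:** By the minimax theorem, $V(P)$ is the minimum of $\Psi$ over the mixtures on $P$. Let $z$ be the mean residual of a minimizer. Minimizing $\mu(f+c\,\sigma\circ h)$ subject to $\mu(h)=z$ is a linear program in the weights with $m+1$ equations. Any basic optimal solution has the required properties. □

We also use Grünbaum's inequality in the following form.

**Lemma 2.6:** ([19, Lemma 5.12]) *For a log-concave probability density on a Euclidean space, every half-space containing the barycenter has probability at least $1/e$.*

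## 3. Duality Relative to a Solver

### 3.1. *A primal-dual method*

We replace the unknown dual value by the lowest value that the solver reaches from the atoms of a mixture.

**Definition 3.1:** Let $y\in Y$, let $\mu$ have at most $m+1$ atoms $x_i$, and put $\ell:=\min_i L(T(x_i,y,c),y,c)$. The pair $(y,\mu)$ is an *$\varepsilon$-certificate* for $(c,R)$ if $\Psi(\mu)-\ell\le\varepsilon$.

This inequality can be rewritten as

$$\big(R\|\mu(h)\|+\langle y,\mu(h)\rangle\big)+\sum_i t_i\big(L(x_i,y,c)-\ell\big)\le\varepsilon. \tag{3}$$

The first term is nonnegative, and

$$L(x_i,y,c)-\ell\ge G(x_i,y,c)\ge0. \tag{4}$$

Thus, on average, the atoms have nearly the same value and the solver gains little at them. Both statements hold for *one common multiplier*.

**Algorithm.** Choose a finite nonempty set $P=P_0\subset K$, for instance a single point. Put $a:=\varepsilon/(m+1)$ and repeat the following round.

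1. Let $(\bar y,\bar t)$ be the barycenter of $S_P:=\{(y,t):y\in Y,\ t\le q_P(y)\}$ for the measure $e^{t/a}\,dy\,dt$.
2. Take $\mu$ as in Proposition 2.5, and call $T(x_i,\bar y,c)$ at each atom.
3. If $(\bar y,\mu)$ is an $\varepsilon$-certificate, stop. Otherwise add the returned points to $P$.

The usual center of gravity method shrinks a region known to contain a dual solution. Here no reliable lower bound on $V_*$ is produced along the way, and the relevant region moves as $V(P)$ decreases. The exponential weight accounts for both effects in one integral. The next estimate is of the kind used in [14].

**Lemma 3.2:** *In every round, $\bar t\ge V(P)-\varepsilon$.*

**Proof:** For $s>0$, let $A(s)$ be the volume of $\{y\in Y:q_P(y)\ge V(P)-s\}$. Contract these sets towards a maximizer of the concave function $q_P$. This shows that $A(s)/s^m$ is nonincreasing. Therefore

$$\int_0^\infty(s-\varepsilon)A(s)e^{-s/a}ds\le\frac{A(\varepsilon)}{\varepsilon^m}\int_0^\infty(s-\varepsilon)s^me^{-s/a}ds=0,$$

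where the equality uses $\varepsilon=(m+1)a$. The variable $s=V(P)-t$ has density proportional to $A(s)e^{-s/a}$, so its mean is at most $\varepsilon$. □

**Theorem 3.3:** *Let $\Delta:=V(P_0)-V_*$. For every solver, the algorithm finds an $\varepsilon$-certificate after at most*

$$3(m+1)^2\Big(1+\frac{\Delta}{\varepsilon}+\ln\Big(1+\frac{2RD}{\varepsilon}\Big)\Big) \tag{5}$$

*calls.*

**Proof:** The mass of $S_P$ is $W(P)=a\int_Ye^{q_P(y)/a}dy$. Suppose that a round does not stop. By Lemma 3.2, some returned point $x^+$ satisfies

$$L(x^+,\bar y,c)<V(P)-\varepsilon\le\bar t.$$

Adding $x^+$ to $P$ removes from $S_P$ the half-space $\{(y,t):t>L(x^+,y,c)\}$, which contains the barycenter. The density is log-concave because $S_P$ is convex. By Lemma 2.6, $W$ is multiplied by at most $1-1/e$.

Initially, $W(P_0)\le a\operatorname{vol}(Y)e^{V(P_0)/a}$. For a lower bound, let $\hat y$ maximize $q(\cdot,c)$ on $Y$, and put $\lambda:=\varepsilon/(\varepsilon+2RD)$. On the set $\hat y+\lambda(Y-\hat y)\subset Y$ we have

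$$q_P\ge q(\cdot,c)\ge V_*-2\lambda RD\ge V_*-\varepsilon.$$

Hence $W(P)\ge a\operatorname{vol}(Y)\lambda^me^{(V_*-\varepsilon)/a}$ for every $P$. If $k$ rounds do not stop, it follows that

$$k\ln\frac{e}{e-1}\le(m+1)\Big(1+\frac\Delta\varepsilon\Big)+m\ln\Big(1+\frac{2RD}{\varepsilon}\Big).$$

Since $1/\ln\frac e{e-1}<2.2$ and each round uses at most $m+1$ calls, the $k+1$ rounds satisfy (5). □

**Remark 1:** For the solver of Example 2.4, (3) and (4) give $\mu(\|\operatorname{grad}L\|^2)\le2M\varepsilon$. With $c$ and $R$ fixed, a root mean square gradient of size $\eta$ costs $O(m^2\eta^{-2})$ steps. This is the order in $\eta$ of unconstrained gradient descent.

Global conclusions follow as soon as the solver closes a fixed fraction of the gap of each subproblem.

**Corollary 3.4:** *Suppose that $G\ge\theta(L-q)$ with $\theta\in(0,1]$, and that $c>E(y^*)$ for some $y^*\in Y$. Then every $\varepsilon$-certificate satisfies*

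$$\mu(f)\le M_P+\frac\varepsilon\theta,\qquad \mu(\sigma\circ h)\le\frac{\varepsilon}{\theta(c-E(y^*))}.$$

*Restarted from its atoms, the algorithm finds an $\varepsilon/2$-certificate in at most $3(m+1)^2\big(1+2/\theta+\ln(1+4RD/\varepsilon)\big)$ calls.*

**Proof:** By (3) and (4), $\Psi(\mu)-q(y,c)\le\varepsilon/\theta$. So $\mu(f)\le\Psi(\mu)\le M_P+\varepsilon/\theta$. The second bound follows from $\Psi(\mu)\ge\mu(L(\cdot,y^*,c))$ and (2). Finally, $V_*=M_P$, so the restart has $\Delta\le\varepsilon/\theta$. □

### 3.2. *Optimality of the bound*

Consider any deterministic method that starts from one point. It may call the solver at any point it has seen, with the given $c$ and any $y\in Y$. It must end with an $\varepsilon$-certificate for which it has made the calls in Definition 3.1.

**Theorem 3.5:** *Let $N\ge\sqrt m$ be an integer and let $R=5\sqrt m\,\varepsilon$. For every such method there are a problem and a solver, with $D=1$ and $\Delta\le13N\varepsilon$, on which it makes at least $2^{-10}m^2N$ calls.*

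For these data the bound (5) is $O(m^2N)$.

**Proof:** By scaling, assume $\varepsilon=1$. By absorbing $c\,\sigma\circ h$ into $f$, assume $c=0$. Let

$$K=\{1,\dots,m\}\times\{0,\dots,2N\},\qquad h(i,j)=e_i,\qquad f(i,j)=-4j,$$

with starting point $(1,0)$. Then $\Delta\le R+8N\le13N$. (To obtain a feasible problem, one can add a point with $f=0$ and $h=0$ that is never returned.) For each $y\in Y$, fix an index $i(y)$ that maximizes $y_i$. Then $-y_{i(y)}\le R/\sqrt m=5$.

We may assume that no call is repeated. We define the solver as the calls arrive, and take it to be the identity elsewhere. The run is divided into epochs $k=0,\dots,N$. Each epoch has a set $I$ of indices, initially empty. The *available* points are the $(i,j)$ with $j\le2k$ and the $(i,2k+1)$ with $i\in I$. A call with multiplier $y$ in an epoch $k<N$ is treated as follows.

- If at least $m/64$ calls of this epoch, including the present one, have used $y$, add $i(y)$ to $I$.
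- If now $|I|>m/16$, start the next epoch.
- Return an available point that minimizes $L(\cdot,y,0)$.

In epoch $N$ only the last rule is used. Every point seen stays available, so the gains are nonnegative. Completing an epoch requires more than $m/16$ different multipliers, each used at least $m/64$ times. It is therefore enough to show that the last call of a certificate cannot arrive in an epoch $k<N$.

Suppose that this happens for $(y,\mu)$, and take $I$ as it was just before that call. Add $8k$ to $f$. Then $f\ge4$ for $j<2k$, $f=0$ for $j=2k$, and $f=-4$ for $j=2k+1$. The vector $p:=\mu(h)$ is a probability vector, so $R\|p\|\ge5$. Since $(i(y),2k)$ is available, $\ell\le5$. Hence

$$\mu(f)+R\|p\|=\Psi(\mu)\le6.$$

As $\mu(f)\ge-4$, we get $\|p\|\le2/\sqrt m$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in J}p_i\le2\sqrt{|J|/m}\qquad\text{for every index set }J. \tag{6}$$

Taking $J=I$, we see that the atoms with $j=2k+1$ have total weight at most $1/2$. Let $w$ be the total weight of the atoms with $j<2k$. Then $4w-2\le\mu(f)\le1$. Consequently $\Psi(\mu)\ge3$ and $w\le3/4$.

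The atoms with $j\ge2k$ thus have total weight at least $1/4$, so by (6) there are at least $m/64$ of them. They were not available before epoch $k$, so their calls all belong to this epoch. Therefore $(i(y),2k+1)$ is available when the last call is answered. This gives $\ell\le1$ and $\Psi(\mu)\le2$, a cont�radiction. □

## 4. Primal Convergence

From now on we assume (A₁) and (A₂), and keep $c$ fixed.

**Definition 4.1:** (a) A point $x$ is a *Farkas point* if, for some unit vector $u$, it is a rest point of $\langle u,h\rangle=L_{(0,-u,0)}$ and $\langle u,h(x)\rangle\ge0$. It is *strict* if this can be achieved with $\langle u,h(x)\rangle>0$.

(b) A *cage* at $c$ is a balanced mixture of at most $m+1$ infeasible points which, for some $y$, are all rest points of $L(\cdot,y,c)$ and give it the same value.

For a solver of radius $r$, a strict Farkas point locally minimizes a *linear* combination of the constraints, without the curvature that a penalty term supplies. A cage has at least two atoms, and the origin lies in the convex hull of their residuals.

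Let $(y_k,\mu_k)$ be $\varepsilon_k$-certificates for $(c,R_k)$. Allowing zero weights, write each $\mu_k$ with points $x_i^k$ and weights $t_i^k$, $0\le i\le m$. Along a subsequence, all points and weights converge. The limits with positive weight form a *limit mixture*.

We say that *primal convergence* holds if all atoms of all limit mixtures are feasible. In that case $\mu_k(\|h\|)\to0$, and every accumulation point of the heaviest atoms is feasible.

**Lemma 4.2:** *Suppose that $\mu_k$ converges to $\mu$ in this sense, and put $z:=\mu(h)$.*

*(a) If $\{\varepsilon_k\}$ is bounded, $\|y_k\|\to\infty$ and $-y_k/\|y_k\|\to u$, then every atom $x$ of $\mu$ is a rest point of $\langle u,h\rangle$, and $\langle u,h(x)\rangle=\|z\|$.*

*(b) If $\varepsilon_k\to0$ and $y_k\to y$, then the atoms of $\mu$ are rest points of $L(\cdot,y,c)$ with a common value. If also $\liminf_k R_k>\|y\|$, then $z=0$.*

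**Proof:** For an index with positive limit weight, (A₂), (3) and (4) give, for large $k$,

$$0\le\chi(x_i^k,(1,y_k,c))\le L(x_i^k,y_k,c)-\ell_k\le\varepsilon_k/t_i^k. \tag{7}$$

(a) Divide (7) by $\|y_k\|$. Homogeneity and lower semicontinuity of $\chi$ show that the atoms are rest points of $\langle u,h\rangle$. Comparing (7) for two indices shows that $\langle u,h\rangle$ has the same value at all atoms. This value must be $\langle u,z\rangle$. Since $\|y_k\|\le R_k$, (3) gives

$$0\le\|y_k\|\,\|\mu_k(h)\|+\langle y_k,\mu_k(h)\rangle\le\varepsilon_k.$$

Dividing by $\|y_k\|$ and passing to the limit yields $\langle u,z\rangle=\|z\|$.

(b) The first claim follows by passing to the limit in (7). The second follows from $(R_k-\|y_k\|)\|\mu_k(h)\|\le\varepsilon_k$. □

**Theorem 4.3:** *Let $\varepsilon_k\to0$.*

*(a) If $R_k\to\infty$, every limit mixture is either balanced or consists of strict Farkas points.*

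*(b) If there is no Farkas point, there is $R_0$, independent of the sequence, with the following property. Whenever all $R_k\ge R_0$, the multipliers are bounded. Every limit mixture is then balanced and consists of rest points of one function $L(\cdot,y,c)$. Either all its atoms are feasible, or the infeasible ones, with normalized weights, form a cage at $c$.*

*(c) Let the solver have radius $r$, and let $\mu$ be a balanced limit mixture with atoms $x_i$. Then $\mu$ minimizes $\nu(f+c\,\sigma\circ h)$ over all balanced mixtures $\nu$ on $U:=\bigcup_iB(x_i,r)$. If the atoms are feasible, they are local solutions of (1).*

**Proof:** (a) Pass to a subsequence to which one part of Lemma 4.2 applies. If $\mu(h)\ne0$, it must be part (a).

(b) The multipliers of all $1$-certificates, for all values of $R$, are bounded by a common number $\beta_0$. Otherwise, compactness and Lemma 4.2(a) would produce a Farkas point. Take $R_0:=\beta_0+1$ and apply Lemma 4.2(b). Deleting the feasible atoms does not affect balance.

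(c) Put $v:=\mu(f+c\,\sigma\circ h)$ and take $x'\in B(x_i,r)$. For large $k$ we have $x'\in B(x_i^k,r)$. By (7),

$$L(x',y_k,c)\ge\ell_k-\frac{\varepsilon_k}{\theta t_i^k}\ge\Psi(\mu_k)-o(1)\ge v-o(1).$$

Average this inequality over a balanced mixture $\nu$ on $U$. The term in $y_k$ cancels, whether or not $\{y_k\}$ is bounded. Thus $\nu(f+c\,\sigma\circ h)\ge v$.

In particular, $f\ge v$ at every feasible point of $U$. If the atoms are feasible, their values average to $v$, so they all equal $v$. □

**Corollary 4.4:** *Suppose that there is no Farkas point, and fix $R\ge R_0$.*

*(a) If there is no cage at $c$, every sequence of certificates with $\varepsilon_k\to0$ has primal convergence. The converse holds if the solver gains nothing at rest points.*

*(b) Suppose that $c>\inf E$ and that each $L(\cdot,y,c)$ has at most one infeasible rest point that is not a global minimizer. Then there is no cage at $c$. More generally, it suffices that for each $y$ the residuals of these points lie in an open half-space whose boundary contains the origin.*

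**Proof:** (a) The first claim follows from Theorem 4.3(b). Under the additional assumption, a cage and its multiplier $y$ form a $0$-certificate for every radius larger than $\|y\|$. Hence $\|y\|\le\beta_0<R$, and the constant sequence lacks primal convergence.

(b) The atoms of a cage have equal values, so either all of them are global minimizers or none is. The half-space condition excludes the second case. In the first case, choose $y^*$ with $E(y^*)<c$. By balance and (2),

$$q(y,c)=\mu(L(\cdot,y,c))=\mu(L(\cdot,y^*,c))>M_P,$$

which contradicts weak duality. □

The next result allows any number of spurious minimizers. It asks for regularity only on the set $K_0$ of points that are atoms of some balanced mixture. The residuals of these points lie in the smallest face of $\operatorname{conv}h(K)$ containing $0$.

**Corollary 4.5:** *Let the solver have radius $r$, and suppose that there is no strict Farkas point. Suppose also that, for some $y^*$, each infeasible $x\in K_0$ admits $x'\in B(x,r)$ and $\lambda\in(0,1]$ with*

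$$h(x')=(1-\lambda)h(x),\qquad L(x',y^*,c)<L(x,y^*,c). \tag{8}$$

*If $\varepsilon_k\to0$ and $R_k\to\infty$, then every atom of every limit mixture is a local solution of (1).*

**Proof:** A limit mixture $\mu$ is balanced by Theorem 4.3(a). Suppose that it has infeasible atoms. For each such atom $x_i$, choose $x_i'$ and $\lambda_i$ as in (8). With $s:=\min_i\lambda_i$, move the weight $st_i/\lambda_i$ from $x_i$ to $x_i'$.

The mean residual changes by $-s\mu(h)=0$, and the mean of $L(\cdot,y^*,c)$ strictly decreases. On balanced mixtures this mean equals the mean of $f+c\,\sigma\circ h$, so Theorem 4.3(c) is contradicted. All atoms are therefore feasible, and the last claim of Theorem 4.3(c) applies. □

If $0$ is an extreme point of $\operatorname{conv}h(K)$, condition (8) is vacuous.

## 5. The Local Penalty Map

In this section $\sigma=\|\cdot\|$ and the solver has radius $r$.

### 5.1. *Main Properties*

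A multiplier and penalty without infeasible rest points are of little use if such points reappear after an update. The localization result [7, Proposition 3.7] suggests asking for their absence on a whole cone.

**Definition 5.1:** A *trap* is a triple $(x,y,c)$ such that $x$ is an infeasible rest point of $L(\cdot,y,c)$. A pair $(y,c)$ is *safe* if no trap $(x,y',c')$ has $c'>c+\|y'-y\|$. The *local penalty map* is

$$E_r(y):=\inf\{c\ge0:(y,c)\text{ is safe}\}.$$

**Theorem 5.2:** *For every $y$,*

$$E_r(y)=\max\Big\{0,\ \sup_{\text{traps }(x,y',c')}\Big(c'+\Big\langle y-y',\frac{h(x)}{\|h(x)\|}\Big\rangle\Big)\Big\}. \tag{9}$$

*Hence $E_r$ is convex, and it is either identically $+\infty$ or $1$-Lipschitz. Its epigraph is the set of safe pairs. Moreover, $E_r\ge E_\infty=E$, and there is no cage at any $c>\inf E_r$.*

**Proof:** Let $(x,y',c')$ be a trap, and put $u:=h(x)/\|h(x)\|$. For $t\ge0$,

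$$L(\cdot,y'+tu,c'+t)=L(\cdot,y',c')+t\big(\|h\|-\langle u,h\rangle\big).$$

The added term is nonnegative and vanishes at $x$. So $(x,y'+tu,c'+t)$ is also a trap.

If $(y,c)$ is safe, it follows that $c'+t\le c+\|y'+tu-y\|$ for all $t\ge0$. Letting $t\to\infty$ gives

$$c\ge c'+\langle y-y',u\rangle.$$

Conversely, this inequality implies $c'\le c+\|y'-y\|$. Thus $(y,c)$ is safe exactly when the inequality holds for every trap. This proves (9) and the claim on the epigraph. Formula (9) is a supremum of $1$-Lipschitz affine functions.

Global minimizers are rest points for every radius, so $E_r\ge E_\infty$. If $(y,c)$ is safe and $c'>c$, the global minimizers of $L(\cdot,y,c')$ are feasible. This shows that $E\le E_\infty$. If $c'>E(y)+\|y'-y\|$, then (2) gives $L(x,y',c')>M_P\ge q(y',c')$ at every infeasible $x$. This shows that $E_\infty\le E$.

Finally, (9) implies, for every rest point $x$ of $L(\cdot,y,c)$ and every $y^*$ with $E_r(y^*)<\infty$,

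$$(c-E_r(y^*))\|h(x)\|\le\langle y-y^*,h(x)\rangle. \tag{10}$$

Averaging (10) over a cage gives $c\le E_r(y^*)$. □

### 5.2. *Primal convergence and finite termination*

Part (b) below is a local version of the auxiliary sequence of [6] and [7, Proposition 4.3]. No assumption on Farkas points is needed, and the method does not need to know $y^*$.

**Theorem 5.3:** *Suppose that $c>E_r(y^*)$ for some $y^*\in Y$. Let $(y_k,\mu_k)$ be $\varepsilon_k$-certificates for $(c,R)$, with $\varepsilon_k\to0$.*

*(a) Every atom of every limit mixture is a local solution of (1).*

*(b) Fix $\gamma>0$. Let $x_k$ be a heaviest atom of $\mu_k$, and let $\tilde x_k$ minimize $L(\cdot,y_k,c+\gamma)$ on the closed ball of radius $r/2$ about $x_k$. Then $\tilde x_k$ is a local solution of (1) for all large $k$.*

**Proof:** (a) Pass to a subsequence with $\mu_k\to\mu$ and $y_k\to y$, and put $z:=\mu(h)$. By (3), $\langle y,z\rangle=-R\|z\|$. By Lemma 4.2(b), (10) holds at every atom. Hence

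$$(c-E_r(y^*))\,\mu(\|h\|)\le\langle y-y^*,z\rangle\le(\|y^*\|-R)\|z\|\le0.$$

The atoms are therefore feasible rest points, and so they are local solutions.

(b) Suppose that the claim fails along a subsequence. We may assume that $\mu_k$ converges, $y_k\to y$ and $x_k\to\bar x$. The weight of $x_k$ is at least $1/(m+1)$. By the proof of (a), $\bar x$ is feasible and minimizes $L(\cdot,y,c)$ on $B(\bar x,r)$.

For large $k$, the ball defining $\tilde x_k$ contains $\bar x$ and lies in $B(\bar x,r)$. Therefore

$$f(\bar x)\ge L(\tilde x_k,y_k,c+\gamma)\ge f(\bar x)+(\gamma-\|y_k-y\|)\|h(\tilde x_k)\|.$$

For large $k$ this forces $h(\tilde x_k)=0$ and $f(\tilde x_k)=f(\bar x)$. Then $\tilde x_k$ minimizes $f$ over the feasible points of the open set $B(\bar x,r)$, a contradiction. □

Under a regularity condition, the convergence has a rate.

**Proposition 5.4:** *Fix $y^*\in Y$, $c^*\ge0$ and $\lambda\in(0,1]$. Suppose that every $x\in K$ admits $x'\in B(x,r)$ with $h(x')=(1-\lambda)h(x)$ and $L(x',y^*,c^*)\le L(x,y^*,c^*)$. Then $E_r(y^*)\le c^*$. For $c>c^*$, every $\varepsilon$-certificate satisfies*

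$$\mu(\|h\|)\le\frac{\varepsilon}{\theta\lambda(c-c^*)}.$$

**Proof:** For all $y$ and $c$,

$$L(x,y,c)-L(x',y,c)\ge\lambda\big((c-c^*)\|h(x)\|-\langle y-y^*,h(x)\rangle\big).$$

At a trap the left side is nonpositive, so (9) gives $E_r(y^*)\le c^*$. In general the left side is at most $G(x,y,c)/\theta$. Averaging over $\mu$, and using (3) and (4), we obtain

$$(c-c^*)\mu(\|h\|)\le\frac{\mu(G)}{\theta\lambda}+\langle y,\mu(h)\rangle+R\|\mu(h)\|\le\frac\varepsilon{\theta\lambda}.\qquad\square$$

**Remark 1:** Suppose that a point $x'\in B(x,r)$ with $h(x')=(1-\lambda)h(x)$ can always be found within distance $\kappa\lambda\|h(x)\|$ of $x$. Then the hypothesis holds with $c^*=\kappa\operatorname{Lip}(f-\langle y^*,h\rangle)$, whenever this number is finite. A pure penalty method corresponds to $y^*=0$, whereas here the best $y^*\in Y$ counts.

## 6. Problems with Infeasible Local Minimizers

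For quadratic constraints, Farkas points carry global information.

**Proposition 6.1:** *Let $K$ be the unit sphere of $\mathbb R^n$, and let $h_i(x)=x^{T}Q_ix$ with $Q_i$ symmetric. Let the solver be as in Example 2.3 or 2.4.*

*(a) If $\sum_iu_iQ_i$ is positive semidefinite only for $u=0$, there is no Farkas point.*

*(b) If $\varepsilon_k\to0$ and $R_k\to\infty$, an unbalanced limit mixture yields a positive definite combination of the $Q_i$. This proves that (1) is infeasible.*

*(c) Suppose that $x^*x^{*T}$ is the only positive semidefinite matrix $X$ with $\operatorname{tr}X=1$ and $\operatorname{tr}(Q_iX)=0$ for all $i$. If $\varepsilon_k\to0$ and $R_k\to\infty$, all atoms of all limit mixtures equal $\pm x^*$.*

**Proof:** A rest point of $\langle u,h\rangle$ is a second-order stationary point of a Rayleigh quotient. Its value is therefore the least eigenvalue of $\sum_iu_iQ_i$. This proves (a), and (b) follows from Theorem 4.3(a).

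In (c) the problem is feasible, so each limit mixture is balanced by (b). Then $\sum_it_ix_ix_i^T=x^*x^{*T}$, which forces $x_i=\pm x^*$. □

The last example has both a classical duality gap and exponentially many infeasible regions that a local solver cannot leave when the penalty dominates the multiplier.

**Example 6.2** Fix $\beta\in[0,1)$ and $0<\delta\le(1-\beta)/(20\sqrt n)$. Let $K=[-1,1]\times(\mathbb R/2\pi\mathbb Z)^n$, with the maximum metric. For $x=(p,\omega)$, put

$$f(x)=-p^2,\qquad h(x)=\big(p,\ (\sin\omega_j)_{j\le n},\ (\delta(1-\cos\omega_j))_{j\le n}\big).$$

Take $\sigma=\|\cdot\|$. Let $T$ minimize $L$ on the closed ball of radius $1/2$ about its starting point. The only feasible point is $0$.

*The classical dual has a gap.* The equal mixture of $(1,0)$ and $(-1,0)$ is balanced. Hence $q(y,0)\le-1<0=M_P$ for every $y$.

*Methods with a dominant penalty can be trapped.* Let $\xi$ be one of the $2^n-1$ nonzero points with $p=0$ and $\omega\in\{0,\pi\}^n$. Suppose that

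$$\|y\|\le\beta c,\qquad c\ge2/(1-\beta). \tag{11}$$

Let $x$ be within distance $1/2$ of $\xi$, and put $x^+=T(x,y,c)$. Since $f\ge-\|h\|$,

$$\tfrac12(1-\beta)c\,\|h(x^+)\|\le L(x^+,y,c)\le L(\xi,y,c)\le4c\delta\sqrt n\le\tfrac15(1-\beta)c.$$

Thus $\|h(x^+)\|\le2/5<\sin\frac12$. Since $x^+$ is within distance $1$ of $\xi$, it is in fact within distance $1/2$. So no sequence of calls obeying (11) leaves this ball, and $\|h\|\ge\delta$ throughout it.

This applies to the pure penalty method with $c\ge2/(1-\beta)$. It also applies to DSG as stated in [7, Section 5], with $y_0=0$, $c_0\ge2/(1-\beta)$ and deflection parameter $\alpha$ satisfying $1/(1+\alpha)\le\beta$. Indeed, its updates give $\|y_k\|\le c_k/(1+\alpha)$.

*The algorithm of Section 3 converges.* Each function $\langle u,h\rangle$ is the sum of a linear function of $p$ and one sinusoid in each $\omega_j$. Its local minimizers are global, with value at most $\langle u,h(0)\rangle=0$. So there is no strict Farkas point.

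Balance forces $\cos\omega_j=1$ at every atom, so $K_0=[-1,1]\times\{0\}$. On this set $L(x,0,c)=c|p|-p^2$, which is strictly increasing in $|p|$ when $c\ge2$. Thus (8) holds with $y^*=0$. By Corollary 4.5, for any fixed $c\ge2$ and any starting points, the heaviest atoms converge to the solution as $\varepsilon_k\to0$ and $R_k\to\infty$.

## 7. Final Remarks

A duality gap, a primal convergence theorem and a convex penalty map all remain available when subproblems are solved locally. The results have three limits.

First, neither obstruction can be dropped. If $K$ is finite and $r$ is small, the identity is a solver of radius $r$. An infeasible starting point is then a strict Farkas point, and a starting set that carries a balanced mixture of infeasible points may be a cage. Our guarantee also does not contain the classical one, that limit points are stationary for the constraint violation. Running a penalty method alongside gives both.

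Second, Theorem 3.5 concerns the cost of producing a certificate with a black-box solver. It is not a lower bound for other ways of solving (1).

Third, we count solver calls and not the work of computing barycenters. That computation takes place in dimension $m+1$ and needs no further evaluation of $f$ or $h$. Approximating the barycenters by sampling, as in [1], is the natural implementation, but we have not analyzed it.
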